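# Online Load Balancing on Uniform Machines: Ratio 1+ε with Polynomial Amortized Migration via Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs arrive one at a time, never depart, and must be kept assigned to machines of different speeds so that the makespan stays small. An algorithm has amortized migration factor $\mu$ if the total size of its reassignments is at most $\mu$ times the total size of the jobs seen so far. Maack achieved the competitive ratio $8/3+\varepsilon$ with $\mu=O(1/\varepsilon)$. We give a randomized algorithm whose makespan is always within a factor $1+\varepsilon$ of the optimum and whose expected amortized migration factor, against an oblivious adversary, is $O(\varepsilon^{-2}\log^4(1/\varepsilon))$. With one more logarithmic factor, the migration bound holds with certainty and the ratio $1+\varepsilon$ holds in expectation. Both algorithms run in polynomial time for fixed $\varepsilon$. Randomization is necessary for a polynomial bound: deterministic $(1+\varepsilon)$-competitive algorithms need amortized migration factor $2^{\Omega(\varepsilon^{-1/7})}$. For randomized algorithms we prove a lower bound of $\Omega(1/\varepsilon)$.

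## 1 Introduction

We study online load balancing on uniformly related machines with bounded migration. There are $m$ machines with known speeds $s_1\ge\dots\ge s_m$, and jobs $j$ with sizes $p_j>0$ are revealed one by one. After each arrival, every revealed job must be assigned to a machine. The load of a machine is the total size of its jobs divided by its speed, and the makespan is the largest load. An algorithm is $\rho$-competitive if, after each arrival, its makespan is at most $\rho$ times the optimal makespan $\mathrm{OPT}$ of the revealed jobs.

Earlier decisions may be revised, and moving job $j$ costs $p_j$. The *amortized migration factor* is at most $\mu$ if, at all times, the total cost so far is at most $\mu$ times the total size of the revealed jobs. In the *non-amortized* model, each arrival has to pay for the moves made at that arrival. Randomized algorithms are analyzed against an oblivious adversary, that is, the input is fixed independently of the random choices.

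**Literature Review.** Without migration, Aspnes et al. [2] gave an 8-competitive algorithm, and Berman et al. [3] improved the ratio to about 5.828. Recently, Chen and Xiao [5] reached about 4.858 and proved a lower bound of $e$, which also holds for randomized algorithms.

With migration and identical machines, Sanders et al. [13] obtained the ratio $1+\varepsilon$ with non-amortized factor $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$. Skutella and Verschae [14] proved an amortized bound of the same form that allows departures. Deppert et al. [6] showed that deterministic algorithms need a non-amortized factor of $2^{\Omega(1/\varepsilon)}$. Their instance forces one expensive rescheduling, so it gives no such bound in the amortized model.

For uniform machines, Westbrook [15] and Andrews et al. [1] achieved constant ratios with amortized migration in the presence of departures. The closest work is that of Maack [12], who considers arrivals only. He obtains the ratio $8/3+\varepsilon$ with amortized factor $O(1/\varepsilon)$ and the ratio $4+\varepsilon$ with non-amortized factor $O(1/\varepsilon)$. He points out that his approach cannot go below 2 and asks for an approximation scheme with constant migration. On unrelated machines, Krishnaswamy et al. [11] obtain the ratio $2+\varepsilon$ with $O_\varepsilon(\log n)$ amortized reassignments per job, where $n$ is the number of jobs.

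**Results.** We lower the ratio in the amortized model from $8/3+\varepsilon$ to $1+\varepsilon$ by means of randomization. Our main algorithm is $(1+\varepsilon)$-competitive for every outcome of its random choices and has expected amortized migration factor $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ (Theorem 9). A variant obeys a hard budget, as the algorithms in [12] do. It always has amortized factor $O(\varepsilon^{-2}\log^5(1/\varepsilon))$ and ratio at most $2+\varepsilon$, and its expected ratio is at most $1+\varepsilon$ (Theorem 10). These bounds do not depend on the number of machines or on their speeds. The running times are polynomial for fixed $\varepsilon$.

Two lower bounds complement the algorithms. The ratio $1+\varepsilon$ requires amortized factor $\Omega(1/\varepsilon)$ even with randomization (Theorem 11), and it requires $2^{\Omega(\varepsilon^{-1/7})}$ without randomization (Theorem 16). Thus randomization reduces the necessary migration from exponential to polynomial. We do not improve the non-amortized result of [12].

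## 2 Algorithmic Framework

Let $\varepsilon\in(0,1/2]$. We choose $\delta=\Theta(\varepsilon)$ sufficiently small, with $1/\delta$ an integer, and round all sizes and speeds up to powers of $1+\delta$. This changes the ratio by a factor of at most $(1+\delta)^2$ and the migration factor by a factor of at most $1+\delta$. Put
$$d=\lceil\log_{1+\delta}(1/\delta)\rceil=O(\delta^{-1}\log(1/\delta)).$$
Every interval $(\delta x,x]$ contains at most $d$ powers of $1+\delta$.

For a makespan guess $T$, also a power of $1+\delta$, machine $i$ has *capacity* $c_i=Ts_i$. We write $c(M)$ for the total capacity of a machine set $M$, and $p(J)$ for the total size, or *volume*, of a job set $J$. The *content* of a machine is the volume assigned to it. Machines are ordered by index, so a prefix consists of the fastest ones.

We first reduce the problem to one with fixed capacities, and then describe a recursive procedure for that problem.

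**Relaxed Packings.** Job $j$ is *small* for machine $i$ if $p_j\le\delta c_i$. A *relaxed packing* of $J$ on $M$ consists of numbers $x_{ij}\ge0$ with
$$\sum_i x_{ij}\le1,\qquad \sum_j p_jx_{ij}\le c_i,\qquad x_{ij}\in\{0,1\}\text{ unless $j$ is small for $i$}.$$
It *packs* $j$ if $\sum_i x_{ij}=1$, and its *unpacked volume* is $\sum_jp_j(1-\sum_ix_{ij})$. The set $J$ is *feasible* for $M$ if some relaxed packing packs all its jobs. Note that $x_{ij}>0$ implies $p_j\le c_i$.

The following lemma uses dynamic programming in the style of Hochbaum and Shmoys [10].

**Lemma 1.** *Let $\theta\ge\delta\max_{i\in M}c_i$. Let $\omega$ be the least unpacked volume of a relaxed packing of $J$ on $M$ that packs all jobs larger than $\theta$, with $\omega=\infty$ if there is none. For fixed $\delta$, we can compute $\omega$ in polynomial time. If $\omega<\infty$, we can also compute an integral assignment with contents at most $(1+\delta)c_i$ that omits volume at most $\omega$ and omits no job larger than $\theta$.*

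*Proof.* The *integral part* of a relaxed packing consists of the jobs placed on machines for which they are not small. Given the integral part, it is optimal to fill the machines from slowest to fastest with the remaining small volume, because a job that is small for one machine is small for all faster ones.

We therefore process the machines in this order. The state after machine $i$ records the number of unused jobs of each size in $(\delta c_i,c_i]$. For each state we store the least unpacked volume of jobs that are small for $i$. A transition to the next machine adds to this volume the unused jobs that have become small, chooses the machine's integral part, and fills its remaining space with small volume. There are at most $(|J|+1)^d$ states per machine and at most as many transitions per state. Jobs larger than $\theta$ never become small, so the final state shows whether all of them are packed.

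To round, keep the integral part and process the machines in the same order. Add whole unassigned small jobs to each machine until its content reaches its capacity or no such job remains. Suppose the supply last ran out at machine $i$. The machines processed up to that point hold their integral parts and all other jobs small for $i$, which is at least their volume in the relaxed packing. All later machines are full. If the supply never ran out, all machines are full. In both cases, the omitted volume is at most $\omega$. ∎

**Phases and Epochs.** A *packer* is an online algorithm that receives a machine set $M$ with fixed capacities and a job sequence that is feasible for $M$ as a whole. It keeps all jobs assigned. Its *stretch* is the current largest ratio of content to capacity. Its *cost* is the sum, over all arrivals, of the size of the new job and the sizes of the jobs that change machines.

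We turn a packer into a scheduling algorithm as follows. After each arrival, let $T$ be the least power of $1+\delta$ for which all jobs so far are feasible. Then $T\le(1+\delta)\mathrm{OPT}$, and $T$ never decreases. A *phase* is a maximal run of arrivals with the same $T$.

The jobs of a phase with guess $T'$ are *active* while $T<T'/\delta^2$. Afterwards they *retire*: they are assigned by Lemma 1 for the capacities $T's_i$ and never move again. Freezing old jobs is a known device; see, for example, [11].

Each phase is divided into *epochs*. Let $V$ be the active volume just after the first arrival of an epoch. The next epoch begins with the first arrival that changes $T$ or raises the active volume above $2V$. For each epoch, let $M$ be the shortest prefix with $c(M)\ge4V$, or the set of all machines if there is no such prefix. We start a new packer on $M$ and feed it the active jobs, followed by the later arrivals of the epoch. After each real arrival we adopt the packer's current assignment.

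**Lemma 2.** *The input of each packer is feasible. Suppose that the packer has cost at most $\Lambda c(M)$, where $\Lambda\ge1$. Then the amortized migration factor is $O(d\Lambda)$. If the cost bound holds in expectation, so does the migration bound. Whenever the stretch is at most $\rho\le2$, the makespan is at most $(\rho+O(\delta))\mathrm{OPT}$.*

*Proof.* Take a relaxed packing of the epoch's entire input on all machines, with contents $y_i$. While there is an $i$ with $y_{i+1}>0$ and $y_i+y_{i+1}\le c_i$, move everything from $i+1$ to $i$. This preserves the conditions of a relaxed packing and decreases the sum of the indices of the nonempty machines.

In the end, the nonempty machines form a prefix $1,\dots,u$, and $c_i<y_i+y_{i+1}$ for $i<u$. Hence $\sum_{i<u}c_i<4V$, and $M$ contains machines $1,\dots,u$. This proves feasibility.

If $|M|=1$, the epoch costs at most $2V$. Otherwise $c(M)\le8V$, and it costs at most $8\Lambda V$. Within a phase, $V$ more than doubles from one epoch to the next. A phase therefore costs at most $16\Lambda$ times its final active volume. Each job is active in at most $2d$ phases and retires once, so the migration factor is at most $32d\Lambda+1$. Epochs depend only on the input, so the argument also applies to expectations.

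Finally, the retired jobs contribute a load of at most $(1+\delta)\sum_{T'\le\delta^2T}T'\le(1+\delta)^2\delta T$ to any machine. The active jobs contribute at most $\rho T$. ∎

**The Classical Rule.** The slowest-fit rule of [2, 3] gives a first packer. It puts each job on the last machine whose capacity is at least the job's size and whose content is below its capacity.

Such a machine exists. Otherwise, let $Z$ be the longest prefix of machines whose contents have reached their capacities. The new job and all jobs on $Z$ are larger than every capacity outside $Z$. Their volume exceeds $c(Z)$, contradicting feasibility. The rule has stretch at most 2 and cost at most $c(M)$, so these known ingredients already give the following.

**Remark 3.** There is a deterministic $(2+\varepsilon)$-competitive algorithm with amortized migration factor $O(\varepsilon^{-1}\log(1/\varepsilon))$.

**Ideas and Notation.** To reach stretch $1+O(\delta)$, we guess a coarse description, called a template, of how almost all of the capacity will be used. The remaining machines, which have an $O(\delta^2)$ fraction of the capacity, are handled recursively. A guess is abandoned once the input rules it out. If the templates are tried in random order, only about $1/\delta$ of them are used, up to logarithmic factors. The costs of the recursion levels then form a decreasing geometric series.

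Let $|M|\ge2$ and $W=c(M)$. Let $F$ be the shortest prefix of $M$ with $c(F)\ge\delta^2W$, and let $c^*$ be its smallest capacity. A *window machine* is a machine of $M\setminus F$ with capacity greater than $\delta c^*$. Window machines have at most $d$ distinct capacities.

Let $C(x)$ be the total capacity of the machines of $M$ with capacity at least $x$. Feasibility implies that
$$\text{the jobs of size at least $x$ have volume at most } C(x).\tag{1}$$

A size $p$ is *heavy* if $p>\delta c^*$ and *light* otherwise. Light jobs are small for all machines of $F$. A light size is *steep* if $C(p)>2C(p/\delta)$ and *flat* otherwise. The *tracked* sizes are the steep sizes and the heavy sizes up to $c^*$. Define
$$L=\lceil\log_2\delta^{-2}\rceil,\qquad \sigma=2d(d+1)\log_2\frac{4(d+1)}{\delta},\qquad q=\Big\lceil\frac{\delta c(F)}{\sigma c^*}\Big\rceil .$$
Put $q_p=q$ for heavy tracked sizes and $q_p=\lceil\delta c(F)/(dLp)\rceil$ for steep sizes.

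A *template* specifies two things.

1. For each capacity of window machines, it specifies a multiple of $q$. That many window machines of this capacity, the last ones, are *outer*. All machines of capacity at most $\delta c^*$ are outer as well. Let $O$ be the set of outer machines and $R=M\setminus O\supseteq F$. We require $c(R\setminus F)\le\delta c(F)$.
2. For each tracked size $p$, it specifies a multiple $a_p$ of $q_p$ with $0\le a_p\le\min\{W/p,\,2m/\delta\}$. We create $a_p$ *placeholders*, which are dummy jobs of size $p$.

If $|F|=1$, every window machine has capacity greater than $\delta c(F)$, so $R=F$. Otherwise $c(F)\le2\delta^2W$. Thus
$$|R|=1\quad\text{or}\quad c(R)\le3\delta^2W.\tag{2}$$

Fix a template, and let $J$ be the sequence of jobs received so far. The first $a_p$ jobs of each tracked size $p$ are *matched* to the placeholders of that size. Let $H(J)$ be the set of unmatched heavy jobs, including all jobs larger than $c^*$. Let $Q(J)$ consist of all placeholders and all flat jobs. Let $\omega(J)$ be the value from Lemma 1 for $Q(J)$ on $O$ with $\theta=\delta c^*$. The template is *alive* if

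- **(A1)** $H(J)$ is feasible for $R$;
- **(A2)** $p(H(J))+\omega(J)\le c(R)$;
- **(A3)** the unmatched steep jobs have volume at most $\delta c(F)$.

As jobs arrive, $H(J)$, $Q(J)$, $\omega(J)$ and the volume in (A3) can only grow. A dead template therefore stays dead.

**The Framework.** The packer $\mathrm{Pack}(M)$ is trivial if $|M|=1$. Otherwise it begins by drawing a uniformly random order of the templates. For the current template, a recursive copy $\mathrm{Pack}(R)$ assigns $H(J)$. Each machine of $M$ has a *buffer* for recently arrived flat jobs. There is also a *pool* of light jobs, which are kept on $F$ wherever there is room.

A *rebuild* empties all buffers and assigns $Q(J)$ to $O$ by Lemma 1. Matched jobs follow their placeholders. The pool is reset to consist of the omitted flat jobs, the jobs matched to omitted placeholders, and the unmatched steep jobs. These pool jobs do not yet have a machine.

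> **Algorithm 1: $\mathrm{Pack}(M)$ after job $j$ has been appended to $J$.**
>
> 1. If there is no current template or it is dead, choose the first alive template in the random order. Start a fresh, independent copy of $\mathrm{Pack}(R)$, feed it $H(J)$ in order of arrival, and rebuild.
> 2. Otherwise, distinguish four cases.
>    - If $j$ is matched, put it on the machine of its placeholder, or into the pool if the placeholder was omitted.
>    - If $j$ is unmatched and heavy, feed it to $\mathrm{Pack}(R)$.
>    - If $j$ is unmatched and steep, put it into the pool.
>    - If $j$ is flat, find the last machine $i\in M$ for which $j$ is small and whose buffer has volume below $\delta c_i$. Record $j$ in that buffer. Put $j$ on $i$ if $i\in O$, and into the pool otherwise. If there is no such $i$, rebuild. We call this an *overflow*.
> 3. While some $i\in F$ has content above $(1+6\delta)c_i$, take a pool job off $i$. Then put each pool job without a machine on some $i\in F$ whose content is at most $(1+5\delta)c_i$.

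**First Results.** We show that there are few templates, that one of them is always alive, and that the stretch is small.

**Lemma 4.** *There are at most $dL$ steep sizes. The number $N$ of templates satisfies $1+\ln N\le K$ for some $K=O(\delta^{-1}\log^3(1/\delta))$ depending only on $\delta$.*

*Proof.* Every steep size $p$ satisfies $C(p)>2c(F)\ge2\delta^2W$. If $p'<p$ are steep and their exponents are congruent modulo $d$, then $p'/\delta\le p$, and so $C(p')>2C(p)$. Since $C\le W$, each residue class contains at most $L$ steep sizes.

A template thus has at most $2d+dL$ entries. Each number of window machines and each heavy $a_p$ is at most $W/(\delta c^*)\le q\sigma/\delta^4$. Each steep $a_p$ is at most $W/p\le q_pdL/\delta^3$. Every entry therefore has $\delta^{-O(1)}$ possible values. ∎

We use the following theorem of Eisenbrand and Shmonin [7]. Let $X\subset\mathbb Z^D$ be finite, with entries of absolute value at most $\Delta$. Then every nonnegative integer combination of $X$ can be written as such a combination of at most $2D\log_2(4D\Delta)$ vectors of $X$.

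**Lemma 5.** *If $J$ is feasible for $M$, some template is alive.*

*Proof.* Take a relaxed packing that packs all of $J$, and consider the window machines of one capacity $c$. The *configuration* of such a machine is the vector in $\mathbb Z^{d+1}$ consisting of a 1 and of the machine's numbers of jobs of each size in $(\delta c,c]$. Its entries are at most $1/\delta$.

By the cited theorem, we can redistribute these jobs among the same machines so that at most $\sigma/d$ configurations occur. The total remaining space is unchanged, so the fractions of small jobs on these machines can be redistributed as well. We do this for every capacity.

If a configuration occurs on $k$ window machines of one capacity, declare $q\lfloor k/q\rfloor$ of them outer. After permuting machines of equal capacity, the outer ones are the last ones. The other window machines have total capacity at most $\sigma(q-1)c^*\le\delta c(F)$, as required.

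A heavy job is not small for any outer machine, and it does not fit on a machine of capacity at most $\delta c^*$. So all heavy jobs on $O$ are counted in configurations. For heavy tracked $p$, let $a_p$ be the number of jobs of size $p$ on $O$. This is a multiple of $q$ and at most $\min\{W/p,m/\delta\}$. After exchanging jobs of equal size, the heavy jobs on $O$ are exactly the matched ones. This gives (A1).

For steep $p$, let $a_p$ be the number of jobs of size $p$, rounded down to a multiple of $q_p$. This is admissible by (1), since $C(p)<2(C(p)-C(p/\delta))\le2mp/\delta$. The unmatched volume of size $p$ is at most $(q_p-1)p\le\delta c(F)/(dL)$. This gives (A3).

All placeholders are now matched. Restricting our packing to $O$ and to the matched and flat jobs gives a relaxed packing of $Q(J)$ that packs all heavy placeholders. In the original packing, its unpacked volume lies on $R$, together with all of $H(J)$. This gives (A2). ∎

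**Lemma 6.** *$\mathrm{Pack}(M)$ is well defined and has stretch at most $1+6\delta$ after every arrival.*

*Proof.* We use induction on $|M|$; the case $|M|=1$ is clear. Step 1 finds a template by Lemma 5. By (A1), the recursive copy receives a feasible input, and by (2) it has fewer machines. It therefore puts content at most $(1+6\delta)c_i$ on each $i\in R$. In particular, the removals in Step 3 succeed.

By (A2), $\omega(J)$ is finite, so rebuilds succeed and omit no heavy placeholder. Each buffer has volume at most $2\delta c_i$. Hence an outer machine has content at most $(1+3\delta)c_i$.

The last rebuild omitted volume at most $\omega(J)$, since $\omega$ is monotone. By (A3), the pool thus has volume at most $\omega(J)+2\delta c(R)+\delta c(F)$. By (A2), the pool and $H(J)$ together have volume at most
$$(1+2\delta)c(R)+\delta c(F)\le\big((1+2\delta)(1+\delta)+\delta\big)c(F)\le(1+5\delta)c(F).$$
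So Step 3 always finds a machine $i\in F$ with content at most $(1+5\delta)c_i$. A pool job is light and adds at most $\delta c_i$. ∎

The bound is the same at every level, so errors do not accumulate in the recursion.

**Remark 7.** For fixed $\delta$, the running time is polynomial. A template has polynomially many placeholders, so Lemma 1 handles both the tests and the rebuilds. Every recursive copy contains the fastest machine, so the recursion depth is $O(\log m)$ by (2). Each copy starts at most $e^K$ further copies, which gives $m^{O(K)}$ copies in total.

## 3 Results

We first bound the migration of the framework and then turn to lower bounds.

### 3.1 Expected Migration

There are three sources of migration: changes of template, overflows, and the recursion. The first is controlled by the harmonic-sum argument known from uniform metrical task systems and paging [4, 9]. The second is controlled by the definition of flat sizes. By Lemma 4, we may assume that $18\delta^2K\le1$.

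**Lemma 8.** *On every fixed feasible input, the expected cost of $\mathrm{Pack}(M)$ is at most $\Lambda W$, where*
$$\Lambda=2\big(1+4K+4(L+1)/\delta\big)=O(\delta^{-1}\log^3(1/\delta)).$$

*Proof.* We use induction on $|M|$. A single machine has cost at most $W$, so let $|M|\ge2$.

*Templates.* The lifetime of a template depends only on the input. Sort the templates by non-increasing lifetime. If the $r$-th one is ever chosen, the first $r-1$ are alive at that time, so it precedes all of them in the random order. This has probability $1/r$. The expected number of chosen templates is thus at most $1+\ln N\le K$.

*Overflows.* At an overflow, let $Z$ be the longest prefix of $M$ in which every buffer has volume at least $\delta c_i$. The arriving job is small for all of $F$, so $Z\supseteq F$. Hence there is a $g\in\{0,\dots,L\}$ with
$$2^{-g-1}W<c(Z)\le2^{-g}W.$$
The machine following $Z$, if there is one, has had buffer space ever since the last rebuild. No job in a buffer of $Z$ is small for it, because each such job chose the last available machine. These jobs are flat, so their sizes satisfy
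$$C(p)\le2C(p/\delta)\le2c(Z)\le2^{1-g}W.$$
Their volume is at least $\delta2^{-g-1}W$.

By (1), all input jobs with $C(p)\le2^{1-g}W$ together have volume at most $2^{1-g}W$. A job enters a buffer only on arrival, so it is counted in at most one overflow. Each $g$ therefore occurs at most $4/\delta$ times. Over the whole input there are at most $4(L+1)/\delta$ overflows.

*Cost of an arrival.* An arrival with a rebuild costs at most $W$, since all jobs together have volume at most $W$. Consider an arrival without a rebuild. If the job is not passed to the recursive copy, the cost is its size.

Otherwise, suppose that the copy newly places volume $v>0$ on a machine of $F$. Its jobs are heavy, so $v>\delta c^*$. Step 3 removes pool jobs of volume at most $v+\delta c^*\le2v$ from this machine. It removes nothing from machines that received nothing. So the arrival costs at most three times what it costs the copy.

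*Recursion.* Condition on the random order of the templates. This fixes the machine sets and inputs of all copies started in Step 1, and these copies use independent randomness. By (2) and induction, each has expected cost at most $W+3\delta^2\Lambda W$. The total expected cost is at most
$$\Big(1+K+\frac{4(L+1)}{\delta}\Big)W+3K\big(W+3\delta^2\Lambda W\big)=\Big(\frac12+9\delta^2K\Big)\Lambda W\le\Lambda W.\qquad∎$$

Lemmas 2, 6 and 8, together with Remark 7, give our main result.

**Theorem 9.** *For every $\varepsilon\in(0,1/2]$, there is a randomized algorithm for online load balancing on uniform machines that is $(1+\varepsilon)$-competitive for every outcome of its random choices. Against an oblivious adversary, its expected amortized migration factor is $O(\varepsilon^{-2}\log^4(1/\varepsilon))$. Its running time is polynomial for fixed $\varepsilon$.*

### 3.2 A Hard Migration Budget

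We next enforce the migration bound with certainty. Let $r=\lceil\log_2(1/\delta)\rceil$ and consider the following packer. It runs $\mathrm{Pack}(M)$, but discards the run as soon as an arrival would raise its cost above $2\Lambda W$. It then starts an independent run, feeds it all jobs so far, and applies the same rule. After $r$ discarded runs, it restarts with the slowest-fit rule.

The cost of a run includes the first placement of every job, so it covers the switch to that run. The total cost is thus at most $(2r\Lambda+1)W$, and the stretch is always at most 2.

By Lemma 8 and Markov's inequality, each run exceeds its budget on the fixed input with probability at most $1/2$, independently of the others. So the slowest-fit rule is used with probability at most $\delta$, and the expected stretch at any time is at most $1+8\delta$. Lemma 2 now yields the following.

**Theorem 10.** *For every $\varepsilon\in(0,1/2]$, there is a randomized algorithm that, for every outcome of its random choices, has amortized migration factor $O(\varepsilon^{-2}\log^5(1/\varepsilon))$ and is $(2+\varepsilon)$-competitive. Against an oblivious adversary, its expected makespan after each arrival is at most $(1+\varepsilon)\mathrm{OPT}$. Its running time is polynomial for fixed $\varepsilon$.*

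### 3.3 A Lower Bound for Randomized Algorithms

We use geometric speeds and sizes, as is common in lower bounds for uniform machines [8]. Let $\varepsilon\le1/8$, $\xi=1+4\varepsilon$ and $u=\lfloor1/(8\varepsilon)\rfloor$, so that $\xi\le3/2$ and $\xi^u<2$. Take machines $i=0,\dots,n-1$ with speeds $\xi^{-i}$, and jobs $j=1,\dots,n$ with sizes $\xi^j$. After job $j$, the optimum is $\xi^j$.

Call the schedule after job $j>u$ *good* if its makespan is below $\xi^{j+1}$. In a good schedule, job $j-i$ is on machine $i$ for $i=0,\dots,u$. Indeed, it is too large for every slower machine. By induction on $i$, each faster machine already has load at least $\xi^j$, to which this job would add at least $\xi^j/2$.

If the schedules after jobs $j$ and $j+1$ are both good, then jobs $j-u+1,\dots,j$ all move. Their volume is at least $up_{j+1}/2$. If the expected ratio is at most $1+\varepsilon$, Markov's inequality, applied to the excess over $\mathrm{OPT}$, shows that each schedule is good with probability at least $3/4$. The expected migration at arrival $j+1$ is therefore at least $up_{j+1}/4$. Letting $n$ grow proves the following.

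**Theorem 11.** *Let $\varepsilon\le1/8$. Every algorithm whose expected makespan is at most $(1+\varepsilon)\mathrm{OPT}$ on all inputs has expected amortized migration factor $\Omega(1/\varepsilon)$.*

### 3.4 A Lower Bound for Deterministic Algorithms

Against a deterministic algorithm, the adversary can always rule out the current guess. We build an instance with exponentially many choices, each of which can be ruled out separately.

The fastest machines select $k$ out of $2k$ *channels*. The selection propagates through stages of ever slower and more numerous machines. Each stage lets the adversary forbid one selection. In the last stage, the selection determines the position of a polynomial fraction of the total volume. Sizes with several digit positions, and machine groups whose multiplicities double, also appear in the non-amortized lower bound of Deppert et al. [6].

**The Instance.** Let $k$ be sufficiently large, let $S=\binom{2k}{k}$, and list the $k$-subsets of $[2k]$ as $A_1,\dots,A_S$. Put
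$$t=3k,\qquad \Gamma=(2k+1)(t+2),\qquad \lambda=\frac1{60\Gamma},\qquad \varepsilon_k=\frac{\lambda^3}{16t}=\Theta(k^{-7}),$$
$$B_\ell=\lambda^\ell,\qquad u_\ell=\frac{B_{\ell+2}}{4t},\qquad N_\ell=2^{t(\ell-1)}.$$

For each stage $\ell\in[S]$, channel $h\in[2k]$ and $r\in\{-1,0,\dots,t\}$, there is a *class* $(\ell,h,r)$. Its *index* is $v=(t+2)h+r\in[\Gamma]$, and distinct classes of one stage have distinct indices. The class contains $2^{\max\{r,0\}}N_\ell$ *low* jobs and equally many *high* jobs, with respective sizes
$$b_\ell(h,r)=B_\ell+10vB_{\ell+1}\le\tfrac76B_\ell,\qquad b^+_\ell(h,r)=b_\ell(h,r)+(t+1-r)u_\ell .$$
Stage 0 has a single class, denoted $(0,h,t)$ for every $h$. It contains $k$ low jobs of size $b_0(h,t)=1$ and $k$ high jobs of size $b_0^+(h,t)=1+u_0$. The *stage-$\ell$ jobs* are the jobs in the classes of stage $\ell$.

There are two further kinds of jobs. The *cargo* consists of $kN_{S+1}$ jobs of size $B_{S+1}$. For $\ell\in[S]$, *test $\ell$* consists of $N_\ell$ jobs of size $5B_{\ell+1}$.

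Each channel $h$ has the following machine types. The stage of a machine is that of its input class.

| Type | Copies | Speed | Input | Outputs |
|---|---|---|---|---|
| amplifier, $\ell\in[S]$, $0\le r<t$ | $2^rN_\ell$ | $b_\ell(h,r)+2b_\ell^+(h,r+1)$ | $(\ell,h,r)$ | $(\ell,h,r+1)$ twice |
| link, $0\le\ell<S$ | $N_{\ell+1}$ | $b_\ell^+(h,t)+b_{\ell+1}(h,-1)+b_{\ell+1}(h,0)$ | $(\ell,h,t)$ | $(\ell+1,h,-1)$, $(\ell+1,h,0)$ |
| tester, $\ell\in[S]$, $h\in A_\ell$ | $N_\ell$ | $b_\ell(h,-1)+5B_{\ell+1}$ | $(\ell,h,-1)$ | none |
| tester, $\ell\in[S]$, $h\notin A_\ell$ | $N_\ell$ | $b_\ell^+(h,-1)$ | $(\ell,h,-1)$ | none |
| carrier | $N_{S+1}$ | $b_S(h,t)+B_{S+1}$ | $(S,h,t)$ | none |

A class of stage $\ell\ge1$ with $n$ high and $n$ low jobs occurs exactly $n$ times as an input and exactly $n$ times as an output.

**Lemma 12.** *For every $a\in[S]$, all jobs except those of test $a$ can be scheduled with makespan at most 1.*

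*Proof.* In the channels of $A_a$, give every machine a high input and low outputs. In the other channels, give every machine a low input and high outputs. This uses each class job once. No content exceeds the machine's speed: for amplifiers we have $t+1-r\le2(t-r)$, for links $(2t+3)u_{\ell+1}\le u_\ell$, and for testers and carriers $(t+2)u_\ell\le B_{\ell+1}$.

Put the cargo on the carriers of the $k$ channels outside $A_a$, one job each. For $\ell\ne a$, choose $h\in A_\ell\setminus A_a$ and put test $\ell$ on the stage-$\ell$ testers of channel $h$, one job each. ∎

**Structure of Good Schedules.** Fix a schedule of all class jobs, the cargo and some tests, with makespan at most $1+\varepsilon_k$. A machine of stage $\ell$ has speed at most $3.6B_\ell$. Therefore
$$\text{its content is below $4B_\ell$ and exceeds its speed by less than $u_{\ell+1}$.}\tag{3}$$
Stage $\ell$ has at most $4kN_{\ell+1}$ machines, and $2^t\lambda\ge2$. Hence
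$$\text{the machines of stages $0,\dots,\ell$ have total content at most } 32kN_{\ell+1}B_\ell.\tag{4}$$

The *$\ell$-hosts* are the machines of stage $\ell$ and the links of stage $\ell-1$. The *$\ell$-list* of a host is the multiset of stage-$\ell$ classes among its input and outputs. The host is *$\ell$-regular* if the classes of its stage-$\ell$ jobs form exactly this list.

By (3), the content of a stage-$\ell$ machine exceeds the sum of the low sizes in its $\ell$-list by less than
$$\begin{cases}B_{\ell+2}&\text{for amplifiers and for testers with }h\notin A_\ell,\\ b_{\ell+1}(h,-1)+b_{\ell+1}(h,0)+B_{\ell+2}<3B_{\ell+1}&\text{for links},\\ 6B_{\ell+1}&\text{for testers with }h\in A_\ell,\\ 2B_{S+1}&\text{for carriers.}\end{cases}\tag{5}$$

Stage-0 jobs fit only on the $2k$ links of stage 0, and at most one fits on each. So these links are all 0-regular. The *selection* $A$ of the schedule is the set of the $k$ channels whose stage-0 link holds a high stage-0 job.

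In later stages, a few machines may deviate from their lists. For $1\le\ell\le S+1$, let $X_\ell$ consist of

- all machines of stages at most $\ell-2$,
- all testers of stage $\ell-1$, and
- all machines of stage $\ell-1$ that are not $(\ell-1)$-regular.

In particular, $X_1=\emptyset$. Let $Y_\ell$ consist of $X_\ell$ and all $\ell$-hosts that are not $\ell$-regular, with $Y_{S+1}=X_{S+1}$.

**Lemma 13.** *There is a $\beta=k^{O(1)}2^{-t}$, independent of $\ell$, such that $Y_\ell$ has total content at most $\beta N_\ell B_{\ell+1}$ for all $1\le\ell\le S+1$. For $\ell\le S$, every stage-$\ell$ job outside $Y_\ell$ is on an $\ell$-regular host.*

*Proof.* Let $\ell\le S$. A machine outside $X_\ell$ that is not an $\ell$-host either has stage greater than $\ell$ or is an $(\ell-1)$-regular amplifier of stage $\ell-1$. By (3) and (5), it holds no stage-$\ell$ job. This proves the second claim.

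Let $e_\ell=|Y_\ell\setminus X_\ell|$ and $\gamma=33k\lambda^{-2}2^{-t}$. We prove by induction that $X_\ell$ has content at most $\gamma N_\ell B_\ell$ and that $e_\ell\le4\Gamma^2\gamma N_\ell$. For large $k$, the latter bound is at most $N_\ell$.

The first bound is trivial for $\ell=1$. For $\ell\ge2$, (4) and the induction hypothesis bound the content of $X_\ell$ by
$$32kN_{\ell-1}B_{\ell-2}+4B_{\ell-1}(2kN_{\ell-1}+e_{\ell-1})\le33kN_{\ell-1}B_{\ell-2}=\gamma N_\ell B_\ell .$$

We have $e_{S+1}=0$, so let $\ell\le S$. Give each stage-$\ell$ job and class of index $v$ the weight
$$f(v)=4\Gamma^2-(\Gamma-v)^2.$$
On $[\Gamma]$, this function is integral, strictly increasing and strictly concave, with values in $(3\Gamma^2,4\Gamma^2]$.

Consider an $\ell$-host outside $X_\ell$ whose list has $a\le3$ entries with index sum $y$. If the host is a link of stage $\ell-1$, it is $(\ell-1)$-regular and so holds a job of its input class. In all cases, (5) shows that its stage-$\ell$ jobs have volume less than
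$$aB_\ell+(10y+6)B_{\ell+1}<(a+1)B_\ell.$$
Thus it holds either fewer than $a$ such jobs, or exactly $a$ with index sum at most $y$.

In the first case, their weight is at most $4(a-1)\Gamma^2<3a\Gamma^2$, which is below the weight of the list. For the second case, observe that the indices in a list differ by at most one. By monotonicity and strict concavity, the list is the unique heaviest multiset of $a$ indices with sum at most $y$. Hence, unless the host is $\ell$-regular, its stage-$\ell$ jobs weigh at least one less than its list.

All stage-$\ell$ jobs together weigh exactly as much as all $\ell$-lists together. It follows that $e_\ell$ is at most the weight of the stage-$\ell$ jobs on $X_\ell$. There are at most $\gamma N_\ell$ such jobs, so $e_\ell\le4\Gamma^2\gamma N_\ell$. This completes the induction.

The content of $Y_\ell$ is at most $\gamma N_\ell B_\ell+4B_{\ell-1}e_\ell$. We can therefore take $\beta=17\Gamma^2\gamma/\lambda^2$. ∎

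Call a machine of stage $\ell$ *pressed* if it is $\ell$-regular and its job from the input class is high. Put $\zeta=S(t+1)\beta$. Since $S\le4^k$ and $t=3k$, we have $\beta\le\zeta\le1/(10k)$ for large $k$.

**Lemma 14.** *For every machine type in a channel $h\in A$, at most a $\zeta$ fraction of its copies is not pressed.*

*Proof.* The stage-0 link of $h$ is pressed. Consider a class of stage $\ell\ge1$ in channel $h$ with $n$ high jobs. Its *producers* are the machines that have it as an output, and its *consumers* are the $n$ machines that have it as their input. Suppose that at most a $z$ fraction of the producers is not pressed.

By Lemma 13, all but at most $\beta n$ of the high jobs lie on $\ell$-regular producers or consumers. A pressed, $\ell$-regular producer holds none of them, since its content would otherwise exceed its speed by at least $u_\ell$, contrary to (3). The other $\ell$-regular producers hold at most $zn$ of them. So at least $(1-z-\beta)n$ consumers are pressed.

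Every type in the channel is reached from the stage-0 link in at most $S(t+1)$ such steps. ∎

**Lemma 15.** *If the schedule contains test $\ell$, then $A\ne A_\ell$. Moreover, the carriers of a channel $h$ hold at most $N_{S+1}/5$ cargo jobs if $h\in A$, and at least $4N_{S+1}/5$ if $h\notin A$.*

*Proof.* A job of test $\ell$ has size $5B_{\ell+1}$. By (3), it does not fit on a machine of stage greater than $\ell$. By (5), a machine of stage $\ell-1$ outside $Y_\ell$ has room less than $B_{\ell+1}$ beside its input and outputs. Again by (5), the only $\ell$-regular machines of stage $\ell$ with enough room are the testers with $h\in A_\ell$. Each takes at most one test job, and by (3) it takes none if it is pressed.

If $A=A_\ell$, Lemmas 13 and 14 leave room for at most $(\beta+k\zeta)N_\ell<N_\ell$ jobs of the test. This proves the first claim.

Outside $Y_{S+1}$ there are only $S$-regular amplifiers and carriers of stage $S$. By (3) and (5), only the unpressed carriers among them can hold cargo, and each holds at most one cargo job. So at most $(\beta+k\zeta)N_{S+1}\le N_{S+1}/5$ cargo jobs lie on $Y_{S+1}$ or on carriers of channels in $A$. All other cargo jobs lie on distinct carriers of the remaining $k$ channels. These channels have exactly $kN_{S+1}$ carriers, so at most $N_{S+1}/5$ of them lack a cargo job. ∎

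**The Adversary.** Consider a deterministic $(1+\varepsilon_k)$-competitive algorithm. Release all class jobs and the cargo. Then repeat the following $S-1$ times: if the current selection is $A_\ell$, release test $\ell$.

Some test always remains unreleased, so $\mathrm{OPT}\le1$ by Lemma 12. Thus Lemma 15 applies before and after every round. It shows that no test is requested twice and that each round changes the selection. Some channel enters the selection in each round, so at least $3N_{S+1}/5$ cargo jobs leave its carriers.

By (4), the total volume of all jobs is at most $32kN_{S+1}B_S$. For large $k$, the amortized migration factor is therefore at least
$$\frac{(S-1)\cdot\frac35N_{S+1}B_{S+1}}{32kN_{S+1}B_S}=\frac{3\lambda(S-1)}{160k}\ge2^k .$$
Given $\varepsilon$, we choose the largest $k$ with $\varepsilon\le\varepsilon_k$ and obtain our final result.

**Theorem 16.** *For all sufficiently small $\varepsilon>0$, every deterministic algorithm that is $(1+\varepsilon)$-competitive on arbitrarily many uniform machines has amortized migration factor $2^{\Omega(\varepsilon^{-1/7})}$, regardless of its running time.*

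## 4 Conclusion

On uniform machines without departures, the ratio $1+\varepsilon$ can be achieved with amortized migration polynomial in $1/\varepsilon$ by a randomized algorithm facing an oblivious adversary, but by no deterministic algorithm.

For randomized algorithms, a gap remains between $\Omega(1/\varepsilon)$ and roughly $1/\varepsilon^2$. One factor $1/\varepsilon$ in our bound counts the phases in which a job is active, and the other counts the templates used per epoch. Sharing templates between consecutive phases might close the gap. We have also not tried to optimize the exponent $1/7$ in Theorem 16. Finally, our algorithm relies on dead templates staying dead, so departures would call for a different argument.
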